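\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumptions}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dH}{\operatorname{d}_H}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\Y}{\operatorname{Y}}

\title[The minimum time function via adapted time steps]
{Error Estimates for the Minimum Time Function of Linear Systems
via Set-Valued Methods with Adapted Time Steps}
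\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The minimum time function $T$ of a linear control system can be reconstructed
from discrete reachable sets. If these have order $p$ in the step size $h$ and
$T$ has the modulus of continuity $\omega$, the uniform error estimate of Baier
and Le contains the term $\omega(Ch^p)$. For a point target and controllability
index $k$ this gives the order $p/k$. We improve this term under a weak inward
pointing condition on the target.

If the step size depends on the direction in which the support function is
evaluated, the term becomes $Ch^p$, and for $p>1$ the mean number of steps per
direction is still $O(1/h)$. This holds for controllable time-invariant systems,
and for time-varying systems with input rank at least two and continuous $T$.
The error caused by using finitely many directions remains.

For time-invariant systems with $k\ge2$ and a polytopal control set, one graded
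grid gives the order $p/(k-1)$, provided that a certain projection of the
reachable set is a polytope. This is always so for a single input. For smooth
control sets we obtain the order $2/(k-1)$ on short horizons. Finally, let the
target be the origin and the control set a polytope with $0$ in its interior.
We determine the best order with which Minkowski sums of $N$ linear images of
the control set can approximate a sublevel set of $T$, the error being measured
in time. It is $2/(k-1)$ if the projection is a polytope, and $2/k$ otherwise.
\end{abstract}

\maketitle

\section{Introduction}

The reachable sets of a linear control system are convex, and their support
functions are given by integrals. Set-valued quadrature and Runge-Kutta methods
exploit this fact, see \cite{BL,DV,V}. Since the integrands have kinks at the
switching times, these methods have in general at most order two. Higher orders
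are obtained by taking several moments of the control into account in each step
\cite{Fe,PSV}.

For the minimum time function $T$, most error estimates concern discretizations
of the Hamilton-Jacobi-Bellman equation, see \cite{BF,CL,GL}. First order is
proved in \cite{AL} for eikonal equations under semiconcavity assumptions, and
in \cite{WYZ} for sampled-data control of the heat equation to a ball. There are
also iterative methods for a single initial state, which start with \cite{N} and
are surveyed in \cite{BM}. We are interested in uniform estimates in situations
where $T$ is not Lipschitz. The model case is a time-invariant system steered to
the origin. There $T$ is H\"older continuous with exponent $1/k$, where $k$ is
the controllability index \cite{Gy}.

The closest earlier work is that of Baier and Le \cite{BLe}. They compute
polytopes within Hausdorff distance $Ch^p$ of the reachable sets at times
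$t_i=i\Delta t$, give their boundaries the values $t_i$, and interpolate on a
triangulation with simplices of diameter at most $\Delta_\Gamma$. If $T$ has the
modulus of continuity $\omega$, their main result \cite[Theorem~3.3]{BLe} is
\begin{equation}\label{eq:BL}
 \|T-T_{h\Delta}\|_\infty\le\omega(\Delta_\Gamma)+\omega(Ch^p).
\end{equation}
They also prove the bound $2\Delta t$ when $h^p$ is small compared with the gap
between consecutive reachable sets \cite[Proposition~5]{BLe}. In the model case
both results lead to the order $p/k$. For the double integrator, for instance, a
second order method gives a first order approximation of $T$.

We ask how much of this loss is necessary. Our framework is narrower than that
of \cite{BLe}, mainly because we impose a weak inward pointing condition on the
target. The condition holds for the origin whenever $0$ is an interior point of
the control set $U$. We prove three results.

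First, the loss in $h$ disappears if the step size depends on the direction of
the support function. Theorem~\ref{thm:dir} replaces \eqref{eq:BL} by
\[
 Ch^p+\omega(C\Delta),
\]
where $\Delta$ is the mesh size of the set of directions. For $p>1$ the mean
number of time steps per direction is $O(1/h)$, as before. The theorem covers
controllable time-invariant systems, and time-varying systems with input rank at
least two and continuous $T$. It does not improve the spatial term.

Second, a part of the loss can be avoided on one graded grid that is common to
all directions and all end times. Consider a time-invariant system with $k\ge2$
and a polytope $U$. Theorem~\ref{thm:graded} gives the order $p/(k-1)$ for every
integer $p\ge2$, provided that a certain projection of the reachable set is a
polytope. This covers all controllable single-input systems. If, in addition,
the target is a point or a ball, these systems need no more steps or directions,
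up to constant factors, than in \cite{BLe} (Corollary~\ref{cor:full}). For $k=2$
the order is doubled and no reduction is left. For smooth $U$, Simpson's rule
gives the order $2/(k-1)$ on short horizons, and on long ones under a rank
condition.

Third, Theorem~\ref{thm:opt} shows that for $p=2$ both the exponent and the
condition on the projection are sharp, if the target is the origin and $U$ is a
polytope with $0\in\inter U$. The lower bound applies to all Minkowski sums of
$N$ linear images of $U$, and hence to quadrature and Runge-Kutta methods on
arbitrary grids.

Several ingredients are known. The anisotropic size of reachable sets for small
times, which we use in Proposition~\ref{prop:gain}, is classical \cite{GO,Se}.
The link between non-Lipschitz points of $T$ and a vanishing Hamiltonian is
established in \cite{CNN}. Time steps depending on the direction are used for
verification purposes in \cite{Fr}. Graded grids are a standard tool for
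singular functions \cite{Ri}, and our methods of order $p>2$ are variants of
those in \cite{Fe,PSV}. What we add is a choice of steps that matches the
quadrature error in each direction with the growth of the reachable sets in that
direction, the resulting estimates for $T$, and the lower bound.

Section~\ref{sec:prelim} contains the assumptions and the growth estimates. The
methods and their errors are treated in Section~\ref{sec:approx}, and optimality
in Section~\ref{sec:opt}. Section~\ref{sec:ex} works out three examples, and
Section~\ref{sec:concl} names some open points.

\section{Preliminaries}\label{sec:prelim}

Let $n\ge2$. We write $S_{n-1}$ for the unit sphere in $\R^n$, $B_r(x)$ for a
closed ball and $\dH$ for the Hausdorff distance. A convex compact set $P$ has
the support function $\delta^*(l,P)=\max_{x\in P}\scal{l}{x}$, and $\Y(l,P)$ is
the set of maximizers, called supporting points. We fix a horizon $t_f>0$.
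Positive constants $c,C$ may depend on the control problem, on $t_f$ and on the
method. They do not depend on discretization parameters, directions or times.
The notation $a\asymp b$ means $cb\le a\le Cb$.

Consider the system
\[
 \dot y(t)=A(t)y(t)+B(t)u(t),\qquad u(t)\in U\subset\R^m,\qquad y(0)=x\in\R^n,
\]
with measurable controls and a target $\cS$. Let $\cR(t)$ be the set of all $x$
for which some control gives $y(t)\in\cS$, and let
$T(x)=\inf\{t\ge0: x\in\cR(t)\}$. We put $\cR(t)=\emptyset$ for $t<0$. If
$\dot\Psi=-\Psi A$, $\Psi(0)=I_n$ and $\varphi=\delta^*(\cdot,U)$, variation of
constants gives
\begin{equation}\label{eq:supp}
 \delta^*(q,\cR(t))=\delta^*(\Psi(t)^\top q,\cS)
 +\int_0^t\varphi\big(-B(r)^\top\Psi(r)^\top q\big)\,dr .
\end{equation}
The following conditions are in force throughout.

\begin{assumption}\label{ass}\mbox{}
\begin{enumerate}
\item[(i)] $A(\cdot)$ is continuous and $B(\cdot)$ is locally Lipschitz.
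\item[(ii)] $U$ and $\cS$ are convex, compact and nonempty.
\item[(iii)] There is $\rho>0$ such that for all $t\ge0$, $l\in\R^n$ and
$x\in\Y(l,\cS)$,
\[
 \min_{u\in U}\scal{l}{A(t)x+B(t)u}\le-\rho\|B(t)^\top l\|.
\]
\item[(iv)] One of the following holds.
\begin{enumerate}
\item[(a)] $A$ and $B$ are constant, and $\rk[B,AB,\dots,A^{k-1}B]=n$ for some
$k$. We take the least such $k$, the \emph{controllability index}.
\item[(b)] $\rk B(t)\ge2$ for all $t$, and on a neighborhood of $\cR(t_f+1)$ the
function $T$ is finite and has a non-decreasing modulus of continuity $\omega$.
\end{enumerate}
\end{enumerate}
\end{assumption}

\begin{remark}
Petrov's condition has $\|l\|$ in place of $\|B(t)^\top l\|$ in (iii). Our
version allows the controlled velocities to be tangent to the target. It holds
if $\cS=\{0\}$ and $B_\rho(0)\subset U$. It also holds, with $\rho=1-r$, for the
double integrator with $U=[-1,1]$ and $\cS=B_r(0)$, $r<1$.
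\end{remark}

\begin{proposition}\label{prop:growth}
For $q\in\R^n$ and $0\le t'\le t''$,
\[
 \delta^*(q,\cR(t''))-\delta^*(q,\cR(t'))
 \ge\rho\int_{t'}^{t''}\|B(r)^\top\Psi(r)^\top q\|\,dr .
\]
In particular, $\cR(t)=\{x: T(x)\le t\}$.
\end{proposition}

\begin{proof}
The function $l(t)=\Psi(t)^\top q$ solves $\dot l=-A^\top l$. Let $t>0$ be a
point of differentiability of the locally Lipschitz function
$\delta^*(l(\cdot),\cS)$, and let $x\in\Y(l(t),\cS)$. Since $\scal{l(\cdot)}{x}$
touches this function from below at $t$, the derivative is
$-\scal{l(t)}{A(t)x}$. The derivative of \eqref{eq:supp} is therefore
$-\min_{u\in U}\scal{l(t)}{A(t)x+B(t)u}$, and (iii) gives the inequality. Thus
the convex compact sets $\cR(t)$ increase with $t$. They depend continuously on
$t$, which gives the last claim.
\end{proof}

In case (a) we use the time $s$ that remains until the target is reached. Put
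\[
 F(s)=-e^{As}B,\qquad \sigma_l(s)=F(s)^\top l,\qquad W(t)=\int_0^tF(s)U\,ds,
\]
where the integral is Aumann's. Then
\begin{equation}\label{eq:frame}
 e^{At}\cR(t)=\cS+W(t),\qquad
 w(l,t):=\delta^*(l,W(t))=\int_0^t\varphi(\sigma_l(s))\,ds .
\end{equation}
The subspaces
\[
 L_j=\{l: B^\top(A^\top)^il=0\text{ for }0\le i\le j-2\}
    =\{l:\sigma_l(s)=O(|s|^{j-1})\text{ as }s\to0\}
\]
decrease from $L_1=\R^n$ to $L_{k+1}=\{0\}$. The last nonzero one is $L:=L_k$.
It consists of the directions in which the reachable sets grow most slowly.

\begin{proposition}\label{prop:gain}
In case (a) there is $\tau_0>0$ such that for $l\in\R^n$ and $0<\tau\le\tau_0$,
\begin{equation}\label{eq:int}
 \int_0^\tau\|\sigma_l(\pm s)\|\,ds\ge c\sum_{j=1}^k\tau^j\dist(l,L_{j+1}).
\end{equation}
Consequently, whenever $t\ge0$ and $t\pm\tau\ge0$,
\begin{equation}\label{eq:gain}
 \pm\Big(\delta^*(l,e^{At}\cR(t\pm\tau))-\delta^*(l,e^{At}\cR(t))\Big)
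 \ge c\sum_{j=1}^k\tau^j\dist(l,L_{j+1}).
\end{equation}
\end{proposition}

\begin{proof}
By Taylor's formula and the equivalence of norms on polynomials of degree less
than $k$, the integral is at least
\[
 c\sum_{i=0}^{k-1}\tau^{i+1}\|B^\top(A^\top)^il\|-C\tau^{k+1}\|l\| .
\]
We have $\dist(l,L_{j+1})\le C\sum_{i<j}\|B^\top(A^\top)^il\|$. For $\tau\le1$
the displayed sum therefore dominates a multiple of the sum in \eqref{eq:int}.
The latter contains the term $\tau^k\|l\|$, which absorbs the remainder for
small $\tau$. For \eqref{eq:gain}, apply Proposition~\ref{prop:growth} to
$q=e^{A^\top t}l$ and note that $B^\top\Psi(r)^\top q=-\sigma_l(t-r)$.
\end{proof}

In case (a) we set $\omega(\delta)=C\delta^{1/k}$ with $C$ large. Then, for all
small $\delta>0$,
\begin{equation}\label{eq:omega}
 \cR(t)+B_\delta(0)\subset\cR(t+\omega(\delta))\qquad(0\le t\le t_f+1).
\end{equation}
This follows from the term $j=k$ of \eqref{eq:gain} in case (a), and from the
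definition of $\omega$ in case (b).

We will measure the error of a discrete reachable set in units of time.

\begin{definition}
A convex compact set $P$ has \emph{lag at most $\tau$ at time $t$} if
\[
 \cR(t-\tau)\subset P\subset\cR(t+\tau).
\]
A family $P(t)$, $0\le t\le t_f$, has lag at most $\tau$ if each $P(t)$ has lag
at most $\tau$ at time $t$. The \emph{entry time function} of the family is
\[
 x\mapsto\inf\big(\{t\in[0,t_f]: x\in P(t)\}\cup\{t_f\}\big).
\]
\end{definition}

\begin{proposition}\label{prop:lag}
Let the family $P(\cdot)$ have lag at most $\tau$.
\begin{enumerate}
\item[1)] Its entry time function $\widetilde T$ satisfies
$|\min\{T,t_f\}-\widetilde T|\le\tau$ on $\R^n$.
\item[2)] We have $T\le t+\tau$ on $P(t)$ and $T\ge t-\tau$ outside
$\inter P(t)$. In particular, $|T-t|\le\tau$ on $\partial P(t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first inequality in 2) is immediate, and it gives
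$\min\{T,t_f\}\le\widetilde T+\tau$. If $T(x)+\tau\le t_f$, then
$x\in P(T(x)+\tau)$. Together with $\widetilde T\le t_f$ this proves 1). If
$T(x)<t-\tau$, then \eqref{eq:omega} gives
$x\in\inter\cR(t-\tau)\subset\inter P(t)$.
\end{proof}

\begin{remark}\label{rem:interp}
By 2), bisection in $t$ finds $\min\{T(x),t_f\}$ up to $O(\tau)$ with
$O(\log(1/\tau))$ membership tests, and no triangulation is needed. One may also
interpolate between the levels $t_i=i\Delta t$ as in \cite{BLe}. The interpolant
takes values in $[t_{i-1},t_i]$ on $P(t_i)\setminus\inter P(t_{i-1})$, so its
error is at most $\Delta t+\tau$. Each bound on the lag below therefore applies
to both reconstructions.
\end{remark}

\section{Approximation of the minimum time function}\label{sec:approx}

As for the quadrature methods in \cite{BLe}, the fundamental matrix is assumed
to be known.

\subsection{Step sizes depending on the direction}

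Define
\begin{align*}
 E(t)&=e^{At}, & \mu(l)&=\|B^\top l\| &&\text{in case (a)},\\
 E(t)&=I_n, & \mu(l)&=\min_{0\le r\le t_f+1}\|B(r)^\top\Psi(r)^\top l\|
 &&\text{in case (b)},
\end{align*}
and $\psi(l,t)=\delta^*(l,E(t)\cR(t))$. By Propositions~\ref{prop:gain} and
\ref{prop:growth}, respectively,
\begin{equation}\label{eq:mu}
 \pm\big(\delta^*(l,E(t)\cR(t\pm\tau))-\psi(l,t)\big)\ge c_0\tau\mu(l)
\end{equation}
for $t\in[0,t_f]$ and small $\tau$ with $t\pm\tau\ge0$.

By \eqref{eq:frame} and \eqref{eq:supp}, $\psi(l,t)$ is an explicit term plus
the integral over $[0,t]$ of a function that does not depend on $t$. One sweep
of a composite rule thus gives its values at all grid points, and any other $t$
costs one shortened step. By a \emph{method of order $p$} we mean such a rule
which, for large $N$, uses $O(N)$ steps and yields values with
\begin{equation}\label{eq:order}
 |\psi_N(l,t)-\psi(l,t)|\le C_1N^{-p}\qquad(l\in S_{n-1},\ 0\le t\le t_f).
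\end{equation}
For smooth $A(\cdot)$ and $B(\cdot)$ the trapezoidal rule has order two for
every $U$, see \cite{BL,DV}. Proposition~\ref{prop:few} provides every integer
order $p\ge2$ in case (a) if $U$ is a polytope.

\begin{algorithm}\label{alg}
Let $h,\Delta>0$ and a method of order $p\ge1$ be given.
\begin{enumerate}
\item[step 1:] Choose a maximal set $D\subset S_{n-1}$ of points with mutual
distances at least $\Delta$. Then $\dH(D,S_{n-1})\le\Delta$.
\item[step 2:] For each $l\in D$ compute $\psi_{N_l}(l,\cdot)$ with
$N_l=\lceil h^{-1}(\mu(l)+\Delta)^{-1/p}\rceil$.
\item[step 3:] Let $T_{h\Delta}$ be the entry time function of the sets
\[
 \cR_{h\Delta}(t)=\{x:\scal{l}{E(t)x}\le\psi_{N_l}(l,t)\text{ for all }l\in D\}.
\]
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:dir}
Let Assumptions~\ref{ass} hold and let $h,\Delta$ be small. Then the family
$\cR_{h\Delta}(\cdot)$ has lag at most $Ch^p+\omega(C\Delta)$, and
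\[
 \sup_{x\in\R^n}|\min\{T(x),t_f\}-T_{h\Delta}(x)|\le Ch^p+\omega(C\Delta).
\]
The mean of $N_l$ over $l\in D$ is at most $C/h$ if $p>1$, and at most
$C\log(1/\Delta)/h$ if $p=1$.
\end{theorem}

\begin{proof}
By \eqref{eq:order}, the error in the direction $l\in D$ is at most
$C_1h^p\mu(l)+C_1\Delta$. With $\tau_1=C_1h^p/c_0$, inequality \eqref{eq:mu}
gives
\begin{equation}\label{eq:sandwich}
\begin{aligned}
 \psi_{N_l}(l,t)&\ge\delta^*(l,E(t)\cR(t-\tau_1))-C_1\Delta
   \qquad\text{if }t\ge\tau_1,\\
 \psi_{N_l}(l,t)&\le\delta^*(l,E(t)\cR(t+\tau_1))+C_1\Delta .
\end{aligned}
\end{equation}
Let $\tau_2=\omega(C_2\Delta)$ with a large constant $C_2$. If
$x\in\cR(t-\tau_1-\tau_2)$, then $B_{C_2\Delta}(x)\subset\cR(t-\tau_1)$ by
\eqref{eq:omega}. Since $\|E(t)^\top l\|\ge c$, the first line of
\eqref{eq:sandwich} shows that $x\in\cR_{h\Delta}(t)$.

Conversely, let $x\in\cR_{h\Delta}(t)$ and $z=E(t)x$. Every unit vector is
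within $\Delta$ of $D$. The second line of \eqref{eq:sandwich} therefore gives
first $(1-\Delta)\|z\|\le C$, and then
\[
 \scal{l}{z}\le\delta^*(l,E(t)\cR(t+\tau_1))+C\Delta
 \qquad\text{for all }l\in S_{n-1}.
\]
Hence $\dist(x,\cR(t+\tau_1))\le C_2\Delta$, and $x\in\cR(t+\tau_1+\tau_2)$.
This proves the bound on the lag, and Proposition~\ref{prop:lag} gives the error
estimate.

It remains to count the steps. Let $\lambda$ be the surface measure on
$S_{n-1}$. We claim that $\lambda\{\mu\le\varepsilon\}\le C\varepsilon$. In case
(a) this holds because $B\ne0$. In case (b) the matrix $B(r)^\top\Psi(r)^\top$
is Lipschitz in $r\in[0,t_f+1]$, and its second singular value is bounded away
from zero. Take $O(1/\varepsilon)$ times $r_i$ with spacing at most
$\varepsilon$. Then $\{\mu\le\varepsilon\}$ is covered by the sets
$\{l:\|B(r_i)^\top\Psi(r_i)^\top l\|\le C\varepsilon\}$, each of which has
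measure at most $C\varepsilon^2$. The claim follows.

The open caps of radius $\Delta/2$ around the points of $D$ are disjoint, and
each has measure at least $c\Delta^{n-1}\ge c/|D|$. Since $\mu$ is Lipschitz,
$\mu+\Delta$ varies by a bounded factor on each cap. Thus
\[
 \frac1{|D|}\sum_{l\in D}N_l
 \le1+\frac Ch\int_{S_{n-1}}(\mu+\Delta)^{-1/p}\,d\lambda .
\]
By the claim, the integral is bounded for $p>1$ and is $O(\log(1/\Delta))$ for
$p=1$.
\end{proof}

\begin{remark}
In case (a), an accuracy $\varepsilon$ is guaranteed by \eqref{eq:BL} with about
$\varepsilon^{-k/p}$ steps per direction. For $p>1$, Algorithm~\ref{alg} needs
$O(\varepsilon^{-1/p})$ steps on average. Both estimates ask for
$\Delta\asymp\varepsilon^k$.
\end{remark}

\subsection{Set-valued methods on graded grids}

From now on we consider case (a) with $k\ge2$, and all directions share one
grid. This is necessary, for instance, if the discrete sets are to be the
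reachable sets of a sampled-data system.

Let $Z\subset[0,t_f]$ be a finite set containing $0$ and $t_f$, and put
$d(s)=\dist(s,Z)$. Let $\gamma\ge2$ and $N$ be integers, and let $h=1/N$. Split
each interval between consecutive points of $Z$ into two halves. In a half of
length $\beta$ with end point $z\in Z$, place nodes at the distances
$\beta(jh)^\gamma$ from $z$, $j=0,\dots,N$. We call the result the \emph{grid
graded towards $Z$ with exponent $\gamma$}. It has $O(1/h)$ cells. The cell $J$
between the nodes $j-1$ and $j$ has \emph{index} $j$, and
\begin{equation}\label{eq:cell}
 |J|\asymp j^{\gamma-1}h^\gamma\le h,\qquad
 d\asymp(jh)^\gamma\text{ on }J\text{ if }j\ge2 .
\end{equation}

For $t\in[0,t_f]$ put $J_t=J\cap[0,t]$. We use two approximations $W_h(t)$ of
$W(t)$. In both, the sum runs over the cells with $|J_t|>0$.
\begin{enumerate}
\item[(M$_p$)] Let $p\ge2$ be an integer and $\gamma=p$. Let $\Pi$ be the
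$L^2(J_t)$-orthogonal projection onto the polynomials of degree at most $p-2$,
and set
\[
 W_h(t)=\sum_J\int_{J_t}(\Pi F)(s)U\,ds .
\]
Each summand is a linear image of the set of the first $p-1$ moments of the
controls $u:[0,1]\to U$. For $p=2$ it is $(\int_{J_t}F\,ds)U$, so (M$_2$) is the
method of piecewise constant controls.
\item[(S)] Let $\gamma=3$ and use Simpson's rule. With $J_t=[s',s'']$,
\[
 W_h(t)=\sum_J\frac{s''-s'}6
 \Big(F(s')U+4F\big(\tfrac{s'+s''}2\big)U+F(s'')U\Big).
\]
\end{enumerate}
In both cases we define
\[
 \cR_h(t)=e^{-At}(\cS+W_h(t)),\qquad w_h(l,t)=\delta^*(l,W_h(t)).
\]
The error $w_h(l,t)-w(l,t)$ is a sum of cell errors $e_J$. For (M$_p$),
\[
 e_J=\int_{J_t}\big(\varphi(\Pi\sigma_l)-\varphi(\sigma_l)\big)\,ds .
\]
To see that few cells contribute, we need a standard fact from complex analysis.

\begin{proposition}\label{prop:zeros}
Let $\mathcal G$ be a finite-dimensional space of entire functions. There is
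$\nu$ such that for every $g\in\mathcal G\setminus\{0\}$ one can find a set
$X_g\subset\R$ of at most $\nu$ points with
\[
 g(s)\ne0,\qquad
 \Big|\frac{g'(s)}{g(s)}\Big|\le\nu+\frac{\nu}{\dist(s,X_g)}
 \qquad(s\in[0,t_f]\setminus X_g).
\]
\end{proposition}

\begin{proof}
By homogeneity and compactness it suffices to treat all $g$ near a fixed
$g_0\ne0$. Choose a circle around $[0,t_f]$ on which $g_0$ has no zero. For $g$
near $g_0$, the quotient $g'/g$ is uniformly bounded on the circle, and $g$ has
as many zeros $\zeta$ inside as $g_0$, counted with multiplicity. The residue
theorem gives
\[
 \frac{g'(s)}{g(s)}=\sum_\zeta\frac1{s-\zeta}
 +\frac1{2\pi i}\oint\frac{g'(z)}{g(z)(z-s)}\,dz .
\]
Let $X_g$ consist of the real parts of these zeros.
\end{proof}

Call a function $g$ \emph{flat} on $J$ if it has no zero there and
$\max_J|g|\le(1+\varepsilon_0)\min_J|g|$. The projection $\Pi$ reproduces
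constants, and its operator norm for the supremum norm depends only on $p$. We
can therefore fix $\varepsilon_0>0$ so that
\begin{equation}\label{eq:flat}
 |g-\Pi g|\le\tfrac12\min_J|g|\ \text{ on }J_t
 \qquad\text{for every continuous $g$ that is flat on }J .
\end{equation}

\begin{proposition}\label{prop:few}
Let $U$ be a polytope, let $Z$ be arbitrary and let $h$ be small. For method
(M$_p$) we have $|e_J|\le C|J|^p\|l\|$, and $e_J\ne0$ for at most $C$ cells. In
particular, $\dH(\cR_h(t),\cR(t))\le Ch^p$.
\end{proposition}

\begin{proof}
The first bound holds because $\varphi$ is Lipschitz and
$\|\sigma_l-\Pi\sigma_l\|\le C|J|^{p-1}\|l\|$ on $J_t$.

Let $V$ be the set of vertices of $U$. Apply Proposition~\ref{prop:zeros} to
those of the functions $g=\scal{v-v'}{\sigma_l}$, $v,v'\in V$, which do not
vanish identically. Suppose that $\dist(J,X_g)\ge\Lambda|J|$ for all of them.
Then $\log|g|$ varies by at most $\nu|J|+\nu/\Lambda$ on $J$. For a large fixed
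$\Lambda$ and small $h$, each $g$ is thus flat on $J$. By \eqref{eq:flat}, $g$
and $\Pi g$ have the same constant sign on $J_t$. Hence one vertex maximizes
both $\scal{\cdot}{\sigma_l(s)}$ and $\scal{\cdot}{\Pi\sigma_l(s)}$ for all
$s\in J_t$. Since $\Pi$ preserves integrals, $e_J=0$.

It remains to count the cells with $\dist(J,\xi)<\Lambda|J|$ for a given
$\xi\in\R$. Fix a half with end point $z$ and length $\beta$, and write
$|\xi-z|=\beta(xh)^\gamma$ with $x\ge0$. The index $j$ of such a cell in this
half satisfies
\[
 j^{\gamma-1}|x-j|\le|x^\gamma-j^\gamma|\le(\Lambda+1)\gamma j^{\gamma-1}.
\]
This leaves a bounded number of indices.
\end{proof}

\subsection{Error estimate on a single grid}

By \eqref{eq:gain}, a lag $\tau$ tolerates an error of size $\tau^k$ in the
directions of $L$, and of size $\tau^{k-1}\dist(l,L)$ near $L$. We therefore
refine the grid at the switching times that belong to $L$. The next proposition
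gives a condition under which there are finitely many of them.

\begin{proposition}\label{prop:switch}
Let $U$ be a polytope with vertex set $V$. Let $L'$ be a subspace such that the
orthogonal projection of $W(t_f)$ onto $L'$ is a polytope. Then there is a
finite set $Z$, $\{0,t_f\}\subset Z\subset[0,t_f]$, with the following property.
For every $l\in L'$ and every component $O$ of $[0,t_f]\setminus Z$ there is
$\bar v\in V$ such that the functions $a_v=\scal{\bar v-v}{\sigma_l}$, $v\in V$,
satisfy
\begin{equation}\label{eq:av}
 a_v\ge0,\qquad d^{\,i}|a_v^{(i)}|\le C_i\,a_v
 \qquad\text{on }O\quad(i=1,2,\dots).
\end{equation}
The constants $C_i$ do not depend on $l$.
\end{proposition}

\begin{proof}
The restriction of $w(\cdot,t_f)$ to $L'$ is the support function of the
projection. So $L'$ is a union of finitely many finitely generated cones on each
of which $w(\cdot,t_f)$ is linear. Consider the finitely many analytic functions
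$g=\scal{v'-v}{\sigma_q}$, where $v,v'\in V$ and $q$ is one of the generators.
Let $Z$ consist of $0$, $t_f$ and the zeros in $[0,t_f]$ of those $g$ which do
not vanish identically. Factoring $g$ at each of its zeros shows that
$d^{\,i}|g^{(i)}|\le C_i|g|$ on $[0,t_f]$.

Let $l$ lie in the cone generated by $q_1,\dots,q_r$, and put
$q=q_1+\dots+q_r$. The function $\sum_j\varphi(\sigma_{q_j})-\varphi(\sigma_q)$
is continuous and non-negative, and its integral over $[0,t_f]$ is zero. Hence
it vanishes. Pick $s_0\in O$ and a vertex $\bar v$ that maximizes
$\scal{\cdot}{\sigma_q(s_0)}$. Then $\bar v$ also maximizes each
$\scal{\cdot}{\sigma_{q_j}(s_0)}$. By the choice of $Z$, each function
$\scal{\bar v-v}{\sigma_{q_j}}$ is positive on $O$ or identically zero, so it
satisfies \eqref{eq:av}. These inequalities are preserved by linear combinations
with non-negative coefficients.
\end{proof}

\begin{theorem}\label{thm:graded}
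Let Assumptions~\ref{ass} hold with (a) and $k\ge2$. Consider one of the
following two situations.
\begin{enumerate}
\item[(H1)] $U$ is a polytope, and the orthogonal projection of $W(t_f)$ onto
$L$ is a polytope. Method (M$_p$) is used, with any integer $p\ge2$.
\item[(H2)] $\varphi\in C^4(\R^m\setminus\{0\})$, and either $\dim L=1$ or
\begin{equation}\label{eq:rank}
 \rk[B,AB,\dots,A^{k-2}B,e^{As}B]=n\qquad\text{for }0<s\le t_f .
\end{equation}
Method (S) is used, and we put $p=2$.
\end{enumerate}
Then there is a finite set $Z$, independent of $h$, such that on the grid graded
towards $Z$ and for small $h$,
\begin{equation}\label{eq:key}
 |w_h(l,t)-w(l,t)|\le C\big(h^p\dist(l,L)+h^{2p}\|l\|\big)
 \qquad(l\in\R^n,\ 0\le t\le t_f).
\end{equation}
The family $\cR_h(\cdot)$ has lag at most $Ch^{p/(k-1)}$, and its entry time
function $T_h$ satisfies
\[
 \sup_{x\in\R^n}|\min\{T(x),t_f\}-T_h(x)|\le Ch^{p/(k-1)} .
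\]
\end{theorem}

\begin{proof}
Assume \eqref{eq:key} and let $\tau=C'h^{p/(k-1)}$. Since $k/(k-1)\le2$, the
terms $j=k-1$ and $j=k$ of \eqref{eq:gain} dominate the right-hand side of
\eqref{eq:key} if $C'$ is large. Comparing support functions gives the lag, and
Proposition~\ref{prop:lag} gives the error estimate.

To prove \eqref{eq:key}, write $l=l_0+l_1$ with $l_0\in L$ and $l_1\perp L$, and
put $\eta=\|l_1\|=\dist(l,L)$. We treat the two situations separately.

\smallskip
\emph{case 1: (H1).} Take $Z$ from Proposition~\ref{prop:switch} with $L'=L$. By
Proposition~\ref{prop:few} it suffices to bound each single $|e_J|$ by the
right-hand side of \eqref{eq:key}. Let $j$ be the index of $J$, and let
$j_0\ge2$ be a large constant. If $j\le j_0$, then $|J|\le Ch^p$, and so
$|e_J|\le Ch^{p^2}\|l\|\le Ch^{2p}\|l\|$.

Now let $j>j_0$. Take $\bar v$ and $a_v$ from Proposition~\ref{prop:switch} for
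$l_0$ and the component that contains $J$. Put
\[
 g_v=\scal{v-\bar v}{\sigma_l}=b_v-a_v,\qquad b_v=\scal{v-\bar v}{\sigma_{l_1}} .
\]
Since $\Pi$ preserves the integral of $\scal{\bar v}{\sigma_l}$,
\begin{equation}\label{eq:eJ}
 e_J=\int_{J_t}\Big(\max_{v\in V}\Pi g_v-\max_{v\in V}g_v\Big)\,ds .
\end{equation}
The functions $b_v$, $\Pi b_v$ and $b_v^{(p-1)}$ are bounded by $C_0\eta$ for
some constant $C_0$. By \eqref{eq:cell} we have $|J|/d\le C/j_0$ on $J$. For
large $j_0$, \eqref{eq:av} and Gronwall's inequality thus show that each $a_v$
is either zero on $J$ or flat on $J$.

If $\min_Ja_v>2C_0\eta$, then $g_v<0$ and, by \eqref{eq:flat}, also $\Pi g_v<0$
on $J_t$. As $g_{\bar v}=0$, such a vertex can be dropped from both maxima in
\eqref{eq:eJ}. Each remaining vertex has $a_v\le C\eta$ on $J$, and
\eqref{eq:av} gives $|g_v^{(p-1)}|\le C\eta\,d^{1-p}$. Using \eqref{eq:cell}
with $\gamma=p$, we obtain
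\[
 |e_J|\le C\eta\,|J|^p\max_Jd^{1-p}
 \le C\eta\,(j^{p-1}h^p)^p(jh)^{p(1-p)}=C\eta h^p .
\]

\smallskip
\emph{case 2: (H2).} We first find $Z$ such that
\begin{equation}\label{eq:vec}
 d^{\,i}\|\sigma_{l_0}^{(i)}\|\le C\|\sigma_{l_0}\|\quad\text{on }[0,t_f]
 \qquad(l_0\in L,\ 1\le i\le4).
\end{equation}
If $L$ is spanned by one vector $l_*$, let $Z$ consist of $0$, $t_f$ and the
zeros in $[0,t_f]$ of the analytic function $\sigma_{l_*}\not\equiv0$. Factoring
at the zeros gives \eqref{eq:vec}. If \eqref{eq:rank} holds, let $Z=\{0,t_f\}$
and write $\sigma_{l_0}(s)=s^{k-1}G(s)l_0$ with linear maps $G(s):L\to\R^m$ that
depend analytically on $s$. The map $G(0)$ is injective because
$L_{k+1}=\{0\}$, and $G(s)$ is injective for $0<s\le t_f$ by \eqref{eq:rank}.
Hence $\|\sigma_{l_0}(s)\|\ge cs^{k-1}\|l_0\|$, while
$s^i\|\sigma_{l_0}^{(i)}(s)\|\le Cs^{k-1}\|l_0\|$. This gives \eqref{eq:vec}
again.

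Let $f=\varphi\circ\sigma_l$. It has Lipschitz constant at most $C\|l\|$. The
cells of index $1$ have length $O(h^3)$, so they contribute at most
$Ch^6\|l\|$. In each half, group the other cells into blocks with indices
$2^\alpha<j\le2^{\alpha+1}$, $\alpha=0,1,\dots$. For such a block $Q$ put
$r=(2^\alpha h)^3\le1$. Then $d\asymp r$ on $Q$, $|Q|\le Cr$, and the cells of
$Q$ have length at most $Chr^{2/3}$. By \eqref{eq:vec} and Gronwall's
inequality, $\max_Q\|\sigma_{l_0}\|\le C\min_Q\|\sigma_{l_0}\|$. Choose $C_0$
with $\|\sigma_{l_1}^{(i)}\|\le C_0\eta$ for $0\le i\le4$.

Suppose first that $\min_Q\|\sigma_{l_0}\|>2C_0\eta$. Then $\sigma_l\ne0$ and
$\|\sigma_l^{(i)}\|\le Cr^{-i}\|\sigma_l\|$ on $Q$. The derivative $f^{(4)}$ is
a sum of terms
\[
 D^q\varphi(\sigma_l)\big[\sigma_l^{(i_1)},\dots,\sigma_l^{(i_q)}\big],
 \qquad i_1+\dots+i_q=4,\quad i_1,\dots,i_q\ge1 .
\]
By homogeneity, $\|D^q\varphi(\sigma_l)\|\le C\|\sigma_l\|^{1-q}$. We bound the
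first argument by $C\|l\|$ and the others by the estimate just given. This
yields $|f^{(4)}|\le Cr^{-3}\|l\|$, and so
\[
 \sum_{J\subset Q}|e_J|\le Cr\,(hr^{2/3})^4r^{-3}\|l\|=Ch^4r^{2/3}\|l\| .
\]

Otherwise $\|\sigma_l^{(i)}\|\le C\eta r^{-i}$ on $Q$ for $i\le2$. Then
$f=\max_{u\in U}\scal{u}{\sigma_l}$ has Lipschitz constant at most $C\eta/r$ on
$Q$, and $f(s)+C\eta r^{-2}s^2$ is convex there. Hence the variation of $f'$ on
$Q$ is at most $C\eta/r$. Simpson's rule is exact for affine functions, so
$|e_J|$ is at most $C|J|^2$ times the variation of $f'$ in the interior of $J$.
Therefore
\[
 \sum_{J\subset Q}|e_J|\le C(hr^{2/3})^2\eta/r=Ch^2r^{1/3}\eta .
\]
Both bounds form geometric series over the blocks, and \eqref{eq:key} follows
with $p=2$.
\end{proof}

\begin{remark}
If $\dim L=1$, the projection in (H1) is a segment. This covers every
controllable single-input system on every horizon. For these systems $k=n$, and
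one can take for $Z$ the points $0$, $t_f$ and the zeros of $\sigma_{l_*}$,
where $l_*$ spans $L$. Condition \eqref{eq:rank} holds for every controllable
system if $t_f$ is small, because $G(0)$ is injective.
\end{remark}

\subsection{Full discretization}

In \cite{BLe} the directions have mesh size $\Delta\asymp h^p$, so the polytopes
have $O(h^{-p(n-1)})$ vertices. This number is also sufficient for the higher
order.

\begin{corollary}\label{cor:full}
Let the hypotheses of Theorem~\ref{thm:graded} hold, and let $h,\delta,\Delta$
be small.
\begin{enumerate}
\item[1)] Every convex compact set within Hausdorff distance $\delta$ of
$\cR_h(t)$ has lag at most $C(h^{p/(k-1)}+\delta^{1/k})$ at time $t$. In
particular, polytopes with $O(h^{-p(n-1)})$ vertices attain the lag
$Ch^{p/(k-1)}$.
\item[2)] Let $m=1$ and let $\cS$ be a point or a ball. Let $D\subset S_{n-1}$
be finite with $\dH(D,S_{n-1})\le\Delta$, and choose any supporting points
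$y(l,t)\in\Y(l,\cS+W_h(t))$. Then the family
$e^{-At}\co\{y(l,t): l\in D\}$ has lag at most $C(h^p+\Delta)^{1/(k-1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
1) Add $C\delta\|l\|$ to \eqref{eq:key} and use \eqref{eq:gain} as before. By
\cite{BI}, a convex compact subset of a fixed ball is within Hausdorff distance
$\delta$ of a polytope with $O(\delta^{-(n-1)/2})$ vertices. Take
$\delta=h^{2p}$.

2) Fix $t$, and let $\chi$ and $\chi_h$ be the support functions of $\cS+W(t)$
and $\cS+W_h(t)$. For a unit vector $l$ choose $l'\in D$ with
$\|l-l'\|\le\Delta$. Since $\scal{2l'-l}{y(l',t)}\le\chi_h(2l'-l)$,
\[
 0\le\chi_h(l)-\scal{l}{y(l',t)}\le\chi_h(l)+\chi_h(2l'-l)-2\chi_h(l').
\]
Put $\varepsilon=h^p+\Delta$. By \eqref{eq:key}, replacing $\chi_h$ by $\chi$
changes the right-hand side by at most
$C(\varepsilon\dist(l,L)+\varepsilon^2)$. The target contributes $O(\Delta^2)$
to the second difference of $\chi$. The second difference of the integrand
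$\varphi(\sigma_l(s))$ is $O(\Delta)$. Since $m=1$, it vanishes outside a set of
the form $\{s\in[0,t_f]:|\sigma_{l'}(s)|\le C\Delta\}$.

This set consists of a bounded number of intervals, by
Proposition~\ref{prop:zeros} for the span of the constants and the functions
$\sigma_l$. Suppose that it contains $[s,s+\tau]$ with $\tau\le\tau_0$. Then
\eqref{eq:int} for the vector $e^{A^\top s}l'$ gives $c\tau^k\le C\Delta\tau$.
So the set has measure at most $C\Delta^{1/(k-1)}$.

Altogether, the support function of $\co\{y(l',t): l'\in D\}$ differs from
$\chi$ at $l$ by at most $C(\varepsilon\dist(l,L)+\varepsilon^{k/(k-1)})$. Now
apply \eqref{eq:gain} with $\tau=C'\varepsilon^{1/(k-1)}$.
\end{proof}

\section{Optimality of the convergence order}\label{sec:opt}

Let $\cS=\{0\}$. Before the directions are discretized, the quadrature,
combination and Runge-Kutta methods of \cite[Section~3.1]{BLe} all produce sets
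of the form
\begin{equation}\label{eq:sum}
 P=M_1U+\dots+M_NU,\qquad M_i\in\R^{n\times m},
\end{equation}
where $N$ is proportional to the number of steps. This remains true on
non-uniform grids. When $P$ approximates $\cR(t_f)$, its boundary is given the
value $t_f$. The least error that can be achieved in this way is
\[
 \mathcal E_N=\inf_{M_1,\dots,M_N}\ \sup_{x\in\partial P}|T(x)-t_f| .
\]

\begin{theorem}\label{thm:opt}
Let $(A,B)$ be constant and controllable with index $k\ge2$. Let $\cS=\{0\}$,
and let $U$ be a polytope with $0\in\inter U$. Put $\kappa=k-1$ if the
orthogonal projection of $W(t_f)$ onto $L$ is a polytope, and $\kappa=k$
otherwise. Then, for large $N$,
\[
 cN^{-2/\kappa}\le\mathcal E_N\le CN^{-2/\kappa}.
\]
The upper bound is attained by piecewise constant controls. Moreover, every set
\eqref{eq:sum} satisfies $\dH(P,\cR(t_f))\ge cN^{-2}$.
\end{theorem}

The proof uses two facts on globally subanalytic sets, see
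\cite[Sections~2 and~4]{DM}. These sets form an o-minimal structure, which
contains the semialgebraic sets and the graphs of analytic functions restricted
to compact intervals. Finitely many such sets and functions admit a finite
cylindrical cell decomposition that is compatible with the sets and on whose
cells the functions are $C^2$.

\begin{proof}
Method (M$_2$) gives sets of the form \eqref{eq:sum}. Their lag is
$O(h^{2/(k-1)})$ by Theorem~\ref{thm:graded} if $\kappa=k-1$. In any case it is
$O(h^{2/k})$ by Proposition~\ref{prop:few} and \eqref{eq:gain}. The upper bound
now follows from Proposition~\ref{prop:lag}. We prove the lower bounds in three
steps and write $w=w(\cdot,t_f)$.

\smallskip
\emph{step 1: The projection of $W(t_f)$ onto $L_\kappa$ is not a polytope.}
For $\kappa=k$ this is the definition. Suppose that the projection onto
$L_{k-1}$ is a polytope. By Proposition~\ref{prop:switch} there is $s_1>0$ such
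that, for each $l\in L_{k-1}$, one vertex maximizes $\scal{\cdot}{\sigma_l(s)}$
for all $s\in(0,s_1)$.

Take $l_*\in L\setminus\{0\}$, so that $\sigma_{l_*}(s)=s^{k-1}e+O(s^k)$ with a
vector $e\ne0$. The vectors $l_\theta=(k-1)l_*-\theta A^\top l_*$ lie in
$L_{k-1}$, and $\sigma_{l_\theta}=(k-1)\sigma_{l_*}-\theta\sigma_{l_*}'$. For
fixed $x>0$ and $\theta\downarrow0$,
\[
 \sigma_{l_\theta}(\theta x)=(k-1)\theta^{k-1}x^{k-2}(x-1)\,e+O(\theta^k).
\]
Let $\theta\downarrow0$ along a sequence for which the maximizing vertex is the
same, and take $x=1/2$ and $x=2$. This vertex then maximizes both
$\scal{\cdot}{-e}$ and $\scal{\cdot}{e}$ on $U$. That is impossible, since $U$
has interior points.

\smallskip
\emph{step 2: There is a segment $l(\theta)$, $0\le\theta\le1$, in $L_\kappa$
with $\frac{d^2}{d\theta^2}w(l(\theta))\ge c$.}
For each vertex $v$ the set
\[
 \{(l,s)\in\R^n\times[0,t_f]:\scal{v}{\sigma_l(s)}=\varphi(\sigma_l(s))\}
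\]
is globally subanalytic. Take a cell decomposition compatible with these sets.
Over each cell of $\R^n$, the interval $[0,t_f]$ is cut by finitely many
globally subanalytic functions of $l$, and between two consecutive cuts a fixed
vertex is maximizing. So $w(l)$ is a finite sum of terms $\pm\scal{l}{H(s)v}$,
where $H$ is a primitive of $F$ and $s$ is one of the cuts. Hence $w$ is
globally subanalytic.

It follows that $w|_{L_\kappa}$ is $C^2$ on finitely many connected open subsets
of $L_\kappa$ whose union is dense. If the Hessian vanished on all of them, this
convex function would be the maximum of finitely many affine functions. Being
positively homogeneous, it would be the support function of a polytope, contrary
to step~1. So the Hessian is nonzero and positive semidefinite at some point,
and a short segment through this point has the required property.

\smallskip
\emph{step 3: Conclusion.}
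Let $P$ be as in \eqref{eq:sum}, and let $V$ be the vertex set of $U$. The
function $f(\theta)=\delta^*(l(\theta),e^{At_f}P)$ is a sum of $N$ maxima of
$|V|$ affine functions. It is therefore affine on an interval of length
$1/(N|V|)$. On this interval the second difference of $f$ is zero, while that of
$w(l(\theta))$ is at least $cN^{-2}$. Hence
\begin{equation}\label{eq:low}
 \max_{0\le\theta\le1}|f(\theta)-w(l(\theta))|\ge cN^{-2},
\end{equation}
which proves the bound for the Hausdorff distance.

Let $\tau=\sup_{\partial P}|T-t_f|$. We may assume that $\tau<\min\{1,t_f\}$.
Since $\partial P\subset\cR(t_f+\tau)$, we have $P\subset\cR(t_f+\tau)$. For
$0\le t<t_f-\tau$, the convex set $\cR(t)$ contains the point $0\in P$ and does
not meet $\partial P$, so it lies in $P$. By continuity,
$\cR(t_f-\tau)\subset P$. Thus both $P$ and $\cR(t_f)$ lie between
$\cR(t_f-\tau)$ and $\cR(t_f+\tau)$, and \eqref{eq:supp} gives
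\[
 |f(\theta)-w(l(\theta))|
 \le\int_{-\tau}^{\tau}\varphi(\sigma_{l(\theta)}(s))\,ds\le C\tau^\kappa ,
\]
because $l(\theta)\in L_\kappa$. Together with \eqref{eq:low} this gives
$\tau\ge cN^{-2/\kappa}$.
\end{proof}

\begin{remark}
For a unit vector $l\in L$ and small $\tau$, formula \eqref{eq:supp} gives
$\delta^*(l,\cR(\tau))\le C\tau^k$. So every modulus of continuity of $T$
satisfies $\omega(\delta)\ge c\delta^{1/k}$ for small $\delta$. By the last
statement of Theorem~\ref{thm:opt}, an estimate through the Hausdorff distance,
such as \eqref{eq:BL}, can never give more than the order $2/k$ for the sets
\eqref{eq:sum}. The gain in Theorem~\ref{thm:graded} comes from the way the
error is distributed over the directions.
\end{remark}

\section{Examples}\label{sec:ex}

In all three examples $\cS=\{0\}$ and $k=2$, so that \eqref{eq:BL} gives at most
order one for a second order method.

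\begin{example}
Consider the double integrator $\dot x_1=x_2$, $\dot x_2=u$, $U=[-1,1]$, with
piecewise constant controls. Then $\cR_h(t)\subset\cR(t)$. Here it suffices to
grade towards $0$. We take the nodes $s_j=t_f(j/N)^2$ and compute the constant.

The support function has an error only if $\sigma_l$ is a multiple of
$s-\theta$ with $\theta$ in some $J_t=[a,b]$. For $\sigma_l=\pm(s-\theta)$ the
error is
\[
 \min\{\theta-a,b-\theta\}^2\le(\theta-a)(b-\theta)
 \le\theta(\sqrt b-\sqrt a)^2\le\theta\,t_fN^{-2}.
\]
Passing from $e^{At}\cR(t)$ to $e^{At}\cR(t-\tau)$ lowers the support function
by $\int_0^\tau|s-\theta|\,ds\ge(\sqrt2-1)\tau\theta$. Therefore
\[
 0\le T_h(x)-\min\{T(x),t_f\}\le(1+\sqrt2)\,t_fN^{-2}\qquad(x\in\R^2).
\]
On a uniform grid with step $h$, the choice $\theta=h/2$ produces the error
$h^2/4=\int_0^h|s-\theta|\,ds$. The lag is then at least $h$ at every time
$t\ge h$, so the grading cannot be omitted.
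\end{example}

\begin{example}
For the harmonic oscillator $\dot x_1=x_2$, $\dot x_2=-x_1+u$, $U=[-1,1]$, the
space $L$ is spanned by $l_*=(1,0)^\top$, and $\sigma_{l_*}(s)=-\sin s$. We let
$Z$ consist of $t_f$ and the multiples of $\pi$ in $[0,t_f]$. By
Corollary~\ref{cor:full} and Remark~\ref{rem:interp}, method (M$_p$) with
supporting points gives the error $C(h^p+\Delta)$ for the entry time function,
and $\Delta t+C(h^p+\Delta)$ after interpolation. Both bounds are linear in
$h^p$ and $\Delta$, although $T$ is only $\frac12$-H\"older continuous.
\end{example}

\begin{example}
Consider $\ddot x_1=u_1$, $\ddot x_2=x_1+u_2$ as a system in $\R^4$. The space
$L$ consists of the functionals $\alpha x_1+\beta x_2$, and for these
\[
 \sigma_l(s)=-\big(\alpha s+\beta s^3/6,\ \beta s\big)^\top .
\]
Let $U=[-1,1]^2$. The first component can change sign at any prescribed $s>0$.
By Proposition~\ref{prop:switch}, the projection of $W(t_f)$ onto $L$ is not a
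polytope. Hence $\mathcal E_N\asymp N^{-1}$, and both alternatives of
Theorem~\ref{thm:opt} occur. If $U$ is the unit disc instead, then (H2) holds
for every $t_f$, because $\sigma_l(s)\ne0$ for $s>0$ and
$l\in L\setminus\{0\}$. Simpson's rule on the graded grid then gives order two.
\end{example}

\section{Conclusions}\label{sec:concl}

Under Assumptions~\ref{ass}, the order reduction in the time discretization is
caused by a thin set of directions. For $p>1$, smaller steps in these directions
remove it at the cost of a constant factor in the number of steps. On a single
grid the order rises from $p/k$ to $p/(k-1)$ under (H1) or (H2). In the setting
of Theorem~\ref{thm:opt}, no sum of linear images of the control set does better
than piecewise constant controls on a suitable grid.

Our lower bound concerns sets of the form \eqref{eq:sum} with a polytope $U$,
used as sublevel sets. We do not claim optimality for $p>2$, for smooth control
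sets, for the number of directions, or for other ways of reconstructing $T$. The
error estimates leave open time-varying systems with a single input and targets
that violate Assumption~\ref{ass}(iii).

\end{document}
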